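# Efficient Social Learning on Undirected Trees When News Is Rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents who choose when to take an irreversible action, and who learn about its payoff from bounded private signals and from their neighbors' past actions. When observation is mutual, those who should move first can instead wait for the information that others gather. We show that this need not prevent efficiency. Suppose that signals take finitely many values and that each agent receives news with a small enough fixed probability. Then there are arbitrarily large undirected trees of bounded degree on which, if agents are patient enough for the given tree, some equilibrium gives all but a vanishing fraction of them nearly the first-best payoff. The news can be arbitrarily weak.

## 1 Introduction

Someone considering an irreversible purchase would like others to try it first. If many people act early on their own information, everyone else can decide quickly and well. But the better the resulting information, the less willing anyone is to act early.

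We study this tension in the model of Hann-Caruthers, Pan and Tamuz (2024), henceforth HPT. Agents on a network choose when to *adopt*, which is profitable in a high state and costly in a low state. HPT ask whether patient agents are eventually correct. They show that on the line they are not, while in symmetric equilibria on regular directed trees they are. They set discounted payoffs aside, remarking that on large networks these are governed by the strength of the private signals.

The question we ask is about *efficiency*: can a network in which all observation is mutual bring most agents close to the payoff they would get by knowing the state?

On directed networks this is easy. Agents who observe nobody act at once, one agent observes many of them, and the rest copy her. With mutual observation this design fails. If the center of a large star learns the state by counting its leaves' adoptions, then a patient leaf will wait two periods and copy the center. Long paths between the leaves and the center restore the incentive to act, but only by creating the delay we wish to avoid.

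We show that efficiency can nevertheless be approached on undirected trees, when signals are finitely valued and news is sufficiently rare. For example, there are binary signals that never move a private belief outside $[0.49,0.51]$, and for which almost all agents on suitable trees obtain almost the first-best payoff of $1/2$. With the same signals, no symmetric equilibrium on any network pays more than $0.02$.

At the heart of the construction are agents we call *valves*. A valve sits between an input and a center. She follows an early adoption by her input, but hesitates after a late one. The center cannot tell hesitation from an input that never adopted, so he finds her silence only moderately discouraging and may adopt in spite of it. She can tell the difference, and when her input is silent she does not follow him. Information thus passes through her in one direction, and those behind her gain almost nothing by waiting for it to return.

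The result has limits. The trees are designed for the signal distribution, the required patience depends on the tree, and we construct one equilibrium rather than describe all of them. Symmetric binary signals are not covered.

### 1.1 Related literature

Chamley and Gale (1994) and Chamley (2004) study strategic delay when everyone observes everyone. In the symmetric equilibrium of the former, information is aggregated imperfectly even when periods are very short. HPT introduce the network model. We use their device of asking when a neighbor would adopt if one never did, and parts (b) and (c) of our Lemma 1 adapt their proof that there is no spontaneous adoption on trees. Kanoria and Tamuz (2013) use a related recursion for repeated actions.

Feedback limits learning in other models too. Board and Meyer-ter-Vehn (2021) find lower welfare on undirected than on directed networks when decision times are exogenous. Huang, Strack and Tamuz (2024) bound the speed of learning from repeated actions on every strongly connected network, in terms of the signals alone.

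When the order of moves is exogenous, networks that support learning have been designed by Sgroi (2002), Arieli, Sandomirskiy and Smorodinsky (2020) and Sugano (2026). There, those who supply information have no option to wait. To the best of our knowledge, ours is the first construction that approaches the first best with bounded signals, mutual observation and endogenous timing.

Amplifying a weak signal by composing AND and OR gates goes back to Moore and Shannon (1956) and Valiant (1984). Hązła, Jadbabaie, Mossel and Rahimian (2021) use Bayesian agents as logic gates. Our gates must also be willing to act, although they observe the gates they feed.

## 2 Model

There are $n$ agents on an undirected graph, and a state $\theta\in\{H,L\}$ with a uniform prior. Private signals are i.i.d. conditional on $\theta$. In each period $t=0,1,\dots$ an agent who has not yet adopted may do so, knowing her signal and her neighbors' actions in earlier periods. Adopting in period $t$ pays $\delta^t$ in state $H$ and $-\delta^t$ in state $L$, where $\delta\in(0,1)$. Never adopting pays $0$. We study Bayes-Nash equilibria.

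Denote by $u_i$ agent $i$'s expected utility. An agent who knew the state would obtain the *first-best* utility $1/2$. Denote by $p_i$ the probability that $i$ is eventually correct, i.e., that she adopts at some time if and only if $\theta=H$.

A *news structure* is a finite set of items $x$, with numbers $q_H(x),q_L(x)>0$ such that $\sum_x q_\theta(x)\le1$ in both states and $q_H(x)>q_L(x)$ for some $x$. Given a *frequency* $\eta\in(0,1/2]$, an agent in state $\theta$ receives item $x$ with probability $\eta q_\theta(x)$. Otherwise she is *uninformed*. One example is any finite, informative, bounded signal that each agent gets to see with probability $\eta$. Another, with a single item, is a binary signal with rare good news.

Let $\xi_i$ be the log-likelihood ratio of $i$'s signal. Then $|\xi_i|\le s$ for a constant $s$ independent of $\eta$, and $\xi_i=O(\eta)$ if $i$ is uninformed. Let $\lambda_*=\max_x\log(q_H(x)/q_L(x))>0$.

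### 2.1 Messages

Suppose the network is a tree. For neighbors $j$ and $i$, the *message* $\sigma_{j\to i}$ is the period in which $j$ would adopt if $i$ never did, or $\infty$ if there is none. It depends only on the signals and randomizations on $j$'s side of the edge.

The messages to $i$ are therefore conditionally independent and unaffected by her strategy, and they describe all that she observes until she adopts. Her strategy is a stopping rule for these messages. Applying it with $\sigma_{j\to i}$ replaced by $\infty$ gives $\sigma_{i\to j}$.

The *law* of a message is its pair of conditional distributions $(\mu_H,\mu_L)$. The *weight* of an event $E$ is $w(E)=\log(\mu_H(E)/\mu_L(E))$.

## 3 Results

### 3.1 Preliminary observations

As HPT observe, in every equilibrium someone adopts in period $0$ with positive probability. The payoff of such an agent is indeed governed by the signals.

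**Proposition 1.** *Suppose private beliefs in state $H$ never exceed $\bar\pi<1$. On any network and in any equilibrium, an agent who adopts in period $0$ with positive probability has $u_i\le 1-1/(2\bar\pi)$.*

In a symmetric equilibrium this bound applies to everyone, and it vanishes as signals become weak. In general it shows that some agents must fall short of the first best.

### 3.2 Approaching the first best

Our main result is that these agents can be a negligible minority.

**Theorem 1.** *Fix a news structure. There is an $\eta_0>0$ such that for every frequency $\eta<\eta_0$ there is a degree bound $\Delta$ with the following property. For every large enough $n$ there are an undirected tree with $n$ agents and degrees at most $\Delta$, and a $\delta_n<1$, such that for every $\delta\in(\delta_n,1)$ there is an equilibrium in which*
$$u_i\ge\tfrac12-e^{-n^{1/50}}\qquad\text{and}\qquad p_i\ge1-e^{-n^{1/50}}$$
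*for all but at most $\sqrt n$ agents.*

The signal distribution stays fixed as $n$ grows, and all agents draw from it. The proof makes no use of behavior at histories of probability zero. We have not optimized the exponent.

## 4 Equilibria on circuits

In this section we describe the components of the tree.

### 4.1 Best responses

Consider a message with $m$ agents on the sender's side of the edge. We call its law *admissible* if:

- it is supported on $\{0,\dots,m-1\}\cup\{\infty\}$;
- $\mu_H(t)\ge\mu_L(t)$ for all finite $t$;
- $e^{-ms}\mu_L\le\mu_H\le e^{ms}\mu_L$, and $\mu_\theta(\infty)\ge(1-\eta)^m$ in both states.

Agent $i$'s *score* in period $t$ is
$$S=\xi_i+\sum_{j:\,\sigma_{j\to i}<t}w_j(\sigma_{j\to i})+\sum_{j:\,\sigma_{j\to i}\ge t}w_j(\infty),$$
where $w_j$ is the weight for $j$'s message. These are the log-odds she will reach if no further neighbor ever adopts. A rule has *no spontaneous adoption* if it adopts only in period $0$ or immediately after a neighbor adopts.

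**Lemma 1.** *Fix $n$, $\eta$ and $\kappa>0$. For all $\delta$ close enough to $1$, the following holds for every agent in an $n$-agent tree and all admissible incoming laws.*

*(a) At histories of positive probability, every optimal rule adopts if $S>0$ and waits if $S\le-\kappa$.*

*(b) Some optimal rule has no spontaneous adoption.*

*(c) Under every optimal rule, the outgoing messages satisfy $\mu_H(t)\ge\mu_L(t)$ for all finite $t$.*

### 4.2 Sources and gates

A *source* is a law on the outcomes *early*, *late* and *never*, with full support, in which early and late have positive weight. Its parameters are
$$a=-w(\text{not early}),\qquad b=w(\text{early}),\qquad c=w(\text{late}),\qquad r=-w(\text{never}).$$
We also allow sources with no late outcome. For these $a=r$, and conditions on $c$ are omitted.

A *circuit* is a tree with a designated *output* agent, who will have one more neighbor outside the circuit. Each directed edge has a set of *scheduled* periods. Nothing is scheduled on the edge into the output from outside.

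Each agent has *triggers*, specified below. Her *script* is to adopt immediately after a trigger, whatever else she has seen. It also tells her to wait as long as she has seen no trigger and no unscheduled adoption, and some neighbor has yet to adopt. The scheduled periods are those that the scripts produce.

An output is scheduled for an early period, and possibly for the next one, which is the late period. The *ideal* law of a message is its limit as $\eta\to0$ when all follow the script, and the circuit's source is the ideal law of its output. We build circuits in three ways. In each, the stated conditions make the ideal score strictly positive where the script says to adopt, and strictly negative where it says to wait.

**Hubs.** For $\lambda,x>0$ let
$$g_\lambda(x)=\log\frac{1-e^{-m}}{1-e^{-me^{-\lambda}}},\qquad\text{where } m=\frac{x}{1-e^{-\lambda}}.$$
Consider a Poisson count with mean $m$ in state $H$ and $me^{-\lambda}$ in state $L$. A zero count has weight $-x$, and a positive count has weight $g_\lambda(x)$. We check in Appendix B that $x+g_\lambda(x)>\lambda$.

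For $0<a\le r\le\lambda$, take independent counts with $x=a$ and $x=r-a$. The source $\Pi_\lambda(a,r)$ is early if the first is positive, and late if only the second is. Its parameters are $(a,\,g_\lambda(a),\,g_\lambda(r-a)-a,\,r)$, with no late outcome if $a=r$.

Let $r\in(0,\lambda_*)$ exceed the log-likelihood ratio of every item weaker than $\lambda_*$. A *hub* has an output $v$, a neighbor $v'$ (omitted if $a=r$), and $O(1/\eta)$ leaves, called *seeds*, attached to each. A seed's trigger is having $\xi=\lambda_*$, in which case she adopts in period $0$. Agents $v$ and $v'$ are triggered by a seed adopting in period $0$, or by the other adopting in period $1$.

We choose the numbers of seeds so that the weights of their silence sum, in the limit, to $-a$ at $v$ and $-(r-a)$ at $v'$. The source is then $\Pi_{\lambda_*}(a,r)$. A seed's ideal score is $\xi-r$. The ideal scores of $v$ and $v'$ are $-r$ before a trigger and at least $\lambda_*-r$ after one.

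**AND gates.** A new output is joined to the outputs of two circuits with the same early period. Her trigger is that both have adopted on schedule. We require
$$\max(b_1,c_1)<r_2,\qquad \max(b_2,c_2)<r_1.\tag{A}$$
She is early if both inputs are, so $b=b_1+b_2$. The same gate with one input needs no condition, and delays a source by one period. We use such delays to align schedules.

**OR gates.** Take at least two circuits with late outcomes. Divide them into a nonempty first group $F$ and a possibly empty second group $G$, scheduled one period later. Each input is joined to its own *valve*, and all valves are joined to a *center*, who is the new output. A valve's trigger is that her input is early. The center's trigger is a scheduled adoption by any valve.

For a set $J$ of inputs, let $a(J)=\sum_{j\in J}a_j$, and let $W(J)$ be the weight of the event that some input in $J$ is early. Let $T=a(F\cup G)$. We require, for every input $j$,
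$$c_j<T-a_j<b_j,\tag{O1}$$
$$W(F\setminus j)<r_j,\qquad W(G\setminus j)-a(F\setminus j)<r_j,\tag{O2}$$
omitting any inequality that involves $W(\emptyset)$.

To valve $j$, the center's silence has weight $-(T-a_j)$. So (O1) says that she follows an early input and waits after a late one. It also says that one valve suffices to persuade the center. The left sides of (O2) are the weights of the center's scheduled adoptions as she sees them. So (O2) says that she does not follow him while her input is silent.

The resulting source is
$$\mathrm{OR}(F\mid G)=\big(a(F),\ W(F),\ W(G)-a(F),\ T\big).$$
List $J$ in any order, and partition the event defining $W(J)$ by the first early input. This gives
$$\min_{j\in J}\Big(b_j-\sum_{i<j}a_i\Big)\le W(J)\le\max_{j\in J}\Big(b_j-\sum_{i<j}a_i\Big).\tag{1}$$
Hence (O1) implies $W(J)>T-a(J)$, and so every scheduled adoption in the gate has positive weight.

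For example, take two inputs with parameters $(3,4,1,6)$. The center follows one valve despite the other's silence, since $4>3$. That other valve does not follow him if her input is silent, since $4<6$.

## 5 Amplifying weak news

We amplify in two stages. The first uses finitely many gates, apart from seeds a bounded number of agents, and these agents are likely to be uninformed when $\eta$ is small. The second uses arbitrarily many gates, but works with weights so large that private signals cannot overturn the script.

Call a source *attainable* if it is a limit of sources of circuits with the same set of outcomes. The gate conditions are strict and the gates act continuously, so a gate applied to attainable sources that satisfy its conditions yields an attainable source.

**Proposition 2.** *For arbitrarily large $\lambda$ there are attainable sources with the following parameters, up to errors $O(\log\lambda)$: a source $X_1(x)=(x,\,2\lambda,\,\lambda-x,\,2\lambda+x)$ for each $x\in[\lambda/10,\lambda/5]$, and a source $Y_1$ with no late outcome, $b=\lambda$ and $r=3\lambda$.*

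For the second stage, consider boundedly many inputs with all $a_j,b_j\ge1$. Then $\mu_L(\text{early})$, $\mu_H(\text{not early})$ and $\mu_H(\text{never})$ are within constant factors of $e^{-b}$, $e^{-a}$ and $e^{-r}$. So, up to additive constants,
$$W(J)=\min_{j\in J}b_j,\qquad a_{\mathrm{AND}}=\min(a_1,a_2),\qquad r_{\mathrm{AND}}=\min(r_1,r_2).\tag{2}$$
We compute *target* parameters by treating (2) and Proposition 2 as exact.

Let $\Lambda_0=\lambda$, $\Lambda_1=2\lambda$ and $\Lambda_{k+1}=\Lambda_k+\Lambda_{k-1}$. We describe *round* $k$ in units of $\Lambda_k$, and write $\varphi=\Lambda_{k+1}/\Lambda_k\in[3/2,5/3]$. The round starts from:

- sources $X_k(x)$, for $x\in[1/20,1/10]$, with $a=x$, $b=1$, $c=\varphi-1-x$ and $r\ge1+x/2$;
- a source $Y_k$ with no late outcome, $b=\varphi-1$ and $r\ge41/40$.

For $y\in[1/20,9/10]$, let $U(y)$ be an OR gate of at most $20$ sources $X_k(\cdot)$, with $a(F)=y$ and $T=41/40$. This is possible because every number that is at least $1/20$ is a sum of numbers in $[1/20,1/10]$. For $x\in[\varphi/20,\varphi/10]$ put $y=\varphi/2-x/4$, and continue as follows.

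| Circuit | Gate | Target $(a,b,c,r)$ |
|---|---|---|
| $U(y)$ | as above | $(y,\ 1,\ 1-y,\ 41/40)$ |
| $V(y)$ | $\mathrm{OR}(U(y)\mid U(9/10))$ | $(y,\ 1,\ 1-y,\ y+9/10)$ |
| $Q(x)$ | $\mathrm{AND}(U(x),Y_k)$ | $(x,\ \varphi,\ \varphi-x,\ 41/40)$ |
| $X_{k+1}(x)$ | $\mathrm{OR}(Q(x)\mid V(y),V(y))$ | $(x,\ \varphi,\ 1-x,\ \varphi+x/2)$ |

The circuit $Y_{k+1}$ is the last gate with $x=\varphi/20$ and all three inputs in the first group. It has $b=1$ and $r=41\varphi/40$. Thus the round reproduces its starting point at the next scale. If $Y_k$ is scheduled one period after the $X_k(x)$, then delaying $Y_k$ once, and delaying $Q$ once inside $Y_{k+1}$, aligns all gates and preserves this relation.

The targets satisfy every gate condition with a margin of at least $1/40$. This remains true if the term $-a(F\setminus j)$ is dropped from (O2). Indeed:

- For $U$, we have $c_j\le2/3$, $\;37/40\le T-a_j\le39/40$, and $r_j\ge41/40$.
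- For $V$, we have $0.7\le y\le0.82$, so $1-y<9/10<1$ and $1/10<y<1$. Condition (O2) reads $1<41/40$.
- For $Q$, both inputs have adoption weights at most $1$ and $r\ge41/40$.
- For the last gate, (O1) reads $\varphi-x<\varphi-x/2<\varphi$ and $1-y<y+x<1$, where $y+x\le23/24$. Condition (O2) follows from $1<41/40$ and $\varphi-y\le7/8<9/10$.

The weights therefore grow geometrically. It remains to control the occasional informed agents of the first stage, whose departures from the script travel through all later rounds. We do this in Appendix C.

## 6 Conclusion

We have shown that mutual observation does not in itself tie welfare to the strength of private signals. When news is rare and agents are patient, the timing of irreversible actions can make an undirected link carry information in one direction.

We do not know whether the same is possible for every bounded signal distribution, and in particular for symmetric binary signals. Rarity is used only to reach the scale at which private signals stop mattering. We also do not know whether some undirected networks are nearly efficient in every equilibrium.

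## Appendix A. Preliminary observations

Suppose a continuation plan has discounted adoption probabilities $x$ in state $H$ and $y$ in state $L$. At odds $\ell$ on state $H$, adopting now is at least as good as this plan if and only if
$$\ell(1-x)\ge1-y.\tag{3}$$
If (3) holds, it also holds at all higher odds.

*Proof of Proposition 1.* By (3), adopting in period $0$ is optimal at belief $\bar\pi$. So every plan has $\bar\pi x-(1-\bar\pi)y\le2\bar\pi-1$. For $\pi\le\bar\pi$,
$$\pi x-(1-\pi)y\le\frac{\pi}{\bar\pi}\big(\bar\pi x-(1-\bar\pi)y\big)\le\frac{\pi}{\bar\pi}(2\bar\pi-1).$$
The result follows since the mean private belief is $1/2$. ∎

*Proof of Lemma 1.* All messages are known by period $n$, so optimal rules exist. Let $m_t$ be the conditional expectation in period $t$ of $\mathbf 1_{\theta=H}-\mathbf 1_{\theta=L}$. Admissibility gives $w(t')\ge0\ge w(\sigma\ge t)\ge w(\infty)$ for every $t$ and every finite $t'$ in the support.

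(a) If $S>0$, the log-odds are at least $S$ now and at every later history. So $m$ is a positive martingale from here on, and waiting pays at most $\delta^{t+1}m_t<\delta^tm_t$.

Suppose $S\le-\kappa$. If $m_t<0$, adopting is worse than never adopting. Otherwise $t<n$. Let $E$ be the event that no further neighbor adopts, and let $q$ be the conditional probability of $E\cap\{\theta=L\}$. Admissibility gives $q\ge(1-\eta)^n/(1+e^{ns})$. Waiting until period $n$ and adopting unless $E$ occurs pays $\delta^n(m_t+q(1-e^S))$. This exceeds $\delta^tm_t$ once $\delta^nq(1-e^{-\kappa})>1-\delta^n$.

(b) Take the rule that adopts as soon as doing so is optimal. Suppose it adopts in period $t+1$, after no neighbor adopted in period $t$. Any other outcome of period $t$ gives weakly higher odds and leaves fewer neighbors to observe. Every plan available after that outcome is also available, with the same $x$ and $y$, when nobody adopted. By (3), adopting in period $t+1$ is thus optimal after every outcome. Then $m_t\ge0$, and waiting in period $t$ pays $\delta^{t+1}m_t$. So adopting in period $t$ was already optimal, a contradiction.

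(c) Whenever $i$ adopts in period $t$ with $j$ still silent, her log-odds are nonnegative. The contribution of $j$'s silence is nonpositive, so the rest of her information has nonnegative weight. Summing over such histories gives the claim. ∎

## Appendix B. Proof of Proposition 2

Call $\lambda$ *good* if $\Pi_\lambda(x,\lambda)$ is attainable for all $x\in(0,\lambda]$. Letting $r\uparrow\lambda_*$ in a hub shows that $\lambda_*$ is good.

**Lemma 2.** *If $\lambda$ is good, then so is $\lambda'=\lambda+g_\lambda(\lambda)$.*

*Proof.* Write $g=g_\lambda$ and $\Pi(x)=\Pi_\lambda(x,\lambda)$.

**Step 1: properties of $g$.** Let $m$ be as in the definition of $g$, and let $\nu=me^{-\lambda}$. Differentiating,
$$m\frac{dg}{dm}=f_1(m)-f_1(\nu),\qquad m\frac{d(x+g)}{dm}=f_2(m)-f_2(\nu),\qquad m^2\frac{d^2g}{dm^2}=f_3(\nu)-f_3(m).$$
Here $f_1(y)=y/(e^y-1)$ and $f_3(y)=(y/2)^2/\sinh^2(y/2)$ are decreasing, and $f_2(y)=y/(1-e^{-y})$ is increasing. So $g$ is convex and strictly decreasing, $x+g(x)$ is strictly increasing, and both tend to $\lambda$ at $0$.

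Let $\ell$ solve $g(\ell)=\ell$. Then $\ell<\lambda<2\ell$, and convexity gives $\lambda'\ge2g(\lambda/2)>2\ell$. Altogether,
$$g(\lambda)<\ell<\lambda<2\ell<\lambda'<2\ell+g(2\ell).\tag{4}$$
For $x<\lambda$, the late weight of $\Pi(x)$ is less than $g(\lambda)$, because early and late together have weight $g(\lambda)<g(x)$.

**Step 2: AND gates.** The gate $Z(x,x')=\mathrm{AND}(\Pi(x),\Pi(x'))$ satisfies (A). Its parameter $r$ does not depend on $x$ or $x'$. Denote it by $\rho$.

Consider two independent copies of an event of weight $b>0$ whose complement has weight $-a$. Let $-\zeta(a,b)$ be the weight of the event that they do not both occur. With $A=e^a$ and $B=e^b$,
$$e^{\zeta(a,b)}=\frac{A(AB+A-2)}{2AB-B-1}.$$
The derivative in $A$ has the sign of $(A-1)(AB-1)$, and the derivative in $B$ has the sign of $-(A-1)^2$.

The source $\Pi(\ell)$ is early with probabilities $1-\epsilon$ and $\epsilon$ in the two states, where $\epsilon=1/(1+e^\ell)$. Hence both $\zeta(\ell,\ell)$ and $g(2\ell)$ equal $\log\frac{1-\epsilon^2}{1-(1-\epsilon)^2}$. By (4),
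$$\rho=\zeta(\lambda,g(\lambda))>\zeta(\ell,\ell)=g(2\ell).\tag{5}$$

We use two such gates. The first is $R(x)=Z(x,\lambda)$, with parameters $(\alpha,\beta,c_R,\rho)$. Here $\beta=g(x)+g(\lambda)$ and $c_R<2g(\lambda)$. As $x\to0$ we have $\alpha\to0$ and $\beta\uparrow\lambda'$.

The second is $Z=Z(x_1,x_2)$, with $x_1<\ell<x_2$ close to $\ell$ and $g(x_1)+g(x_2)=2\ell$. Denote its parameters by $(z,b_Z,c_Z,\rho)$. We claim that $z<g(2\ell)$.

If $\Pi(x)$ is early with probability $h$ in state $H$, then it is early with probability $1-(1-h)^{e^{-\lambda}}$ in state $L$. So $e^{-g}$ is a power series in $h$ with positive coefficients, and $g$ is a strictly concave, decreasing function of $\log h$. It follows that $h(x_1)h(x_2)<h(\ell)^2$. For a fixed $b$, the parameter $a=\log\frac{1-he^{-b}}{1-h}$ increases with $h$. Therefore $z<\zeta(\ell,\ell)=g(2\ell)$, as claimed.

For $x_1,x_2$ close enough to $\ell$, (4) also gives $z>\lambda'-2\ell$ and $c_Z\le g(x_1)+g(\lambda)<2\ell$.

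**Step 3: a source with $r>\lambda'$.** Take $y<\ell$ close to $\ell$. Then take $R=R(x)$ with $\alpha<g(y)-y$ and $\beta>2\ell$. Since $2y+\alpha<y+g(y)<2\ell$, we can increase $x_2$ so that $2y<b_Z<2y+\alpha$. This change vanishes as $y\to\ell$, so by (4) and (5) we may assume
$$g(\lambda)<y,\qquad c_Z<2y,\qquad \lambda'-2y<z<g(2y)<\rho.\tag{6}$$
Define
$$B_1=\mathrm{OR}(\Pi(y),\Pi(y)\mid R)=(2y,\ g(2y),\ \beta-2y,\ 2y+\alpha).$$
Condition (O1) follows from $g(\lambda)<y+\alpha<g(y)$ and $c_R<2y<\beta$. Condition (O2) reads $g(y)<\lambda$, $\;\beta-y<\lambda$ and $g(2y)<\rho$, which hold by (6). Next define
$$B_2=\mathrm{OR}(B_1\mid Z)=(2y,\ g(2y),\ b_Z-2y,\ 2y+z).$$
Condition (O1) reads $\beta-2y<z<g(2y)$ and $c_Z<2y<b_Z$. Condition (O2) reads $b_Z<2y+\alpha$ and $g(2y)<\rho$. All of these hold, and $B_2$ has $r=2y+z>\lambda'$.

**Step 4: a rare source with $r>b$.** Keep $B_2$ fixed, and take a new $R=(\alpha,\beta,c_R,\rho)$ with $\alpha$ arbitrarily small. By continuity we may assume that $(\beta-2y)/\alpha$ is not an integer. Choose the integer $N$ for which $T=2y+N\alpha$ satisfies $T-\alpha<\beta<T$.

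Let $B_3$ be the OR gate with $B_2$ and $N-1$ copies of $R$ in the first group, and one copy of $R$ in the second. Condition (O1) reads $c_R<T-\alpha<\beta$ and $b_Z-2y<N\alpha<g(2y)$. It holds for small $\alpha$, since $N\alpha\to\lambda'-2y$.

For (O2) we use (1). At the input $B_2$, the left sides are at most $\beta<2y+z$. At a copy of $R$, listing $B_2$ first, they are at most $\max(g(2y),\beta-2y)=g(2y)<\rho$. Hence
$$B_3=(T-\alpha,\ b_3,\ \beta-T+\alpha,\ T),$$
where $\alpha<b_3\le g(2y)$ by (1) and (O1). Finally, define
$$B_4=\mathrm{OR}(R\mid B_3)=(\alpha,\ \beta,\ b_3-\alpha,\ T).$$
Condition (O1) reads $c_R<T-\alpha<\beta$ and $\beta-T+\alpha<\alpha<b_3$. Condition (O2) reads $b_3<\rho$ and $\beta<T$. All of these hold.

**Step 5: the Poisson limit.** Form an OR gate of $M$ copies of $B_4$, where $(M-1)\alpha<\beta\le M\alpha$. Condition (O1) holds because $b_3<\beta$. Condition (O2) holds by (1), because $\beta<T$.

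Given $a<\lambda'$, put $\lfloor a/\alpha\rfloor$ copies in the first group. For $a=\lambda'$, put them all there. Each copy is early with probability $(1+o(1))\alpha/(1-e^{-\beta})$ in state $H$, and $e^{-\beta}$ times that in state $L$. So as $\alpha\to0$ the source converges to $\Pi_{\lambda'}(a,\lambda')$. ∎

*Proof of Proposition 2.* The function $\lambda\mapsto g_\lambda(\lambda)$ is positive and continuous, so iterating Lemma 2 yields arbitrarily large good $\lambda$. For large $\lambda$ we have $g(x)=\lambda-O(\log\lambda)$ on $[1,2\lambda]$, and so $\ell=\lambda-O(\log\lambda)$. Carry out Steps 2 and 3 with $2\ell-2y<1$ and $z>g(2\ell)-1$.

Let $Y_1=\mathrm{OR}(B_1,Z\mid\emptyset)$. Its conditions are those of $B_2$. It has $r=2y+z$, and $b=g(2y)+O(1)$ by (2).

Let $X_1(x)=\mathrm{OR}(R(x)\mid B_2)$. Here $\alpha=x+O(1)$ by (2), and $\beta\ge2g((x+\lambda)/2)>2\ell$. Condition (O1) reads $c_R<2y<\beta$ and $b_Z-2y<\alpha<g(2y)$. Condition (O2) reads $g(2y)<\rho$ and $\beta<2y+z$. All of these hold for large $\lambda$. The source is $(\alpha,\,\beta,\,g(2y)-\alpha,\,2y+\alpha)$, as required. ∎

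## Appendix C. Proof of Theorem 1

We choose first $\lambda$ large, then $\eta$ small, then the size of the tree, and finally $\delta$. Constants $C$ depend only on the news structure and may change from line to line.

### C.1 The network

By Proposition 2 there are circuits whose sources are within $O(\log\lambda)$ of the targets for $X_1(x)$ and $Y_1$. Rounding $x$, finitely many such *initial circuits* suffice. Add delays so that all $X_1(x)$ have the same schedule and $Y_1$ is one period later.

Build $Y_K$ from disjoint copies of these, by rounds $1,\dots,K-1$. Attach to its output the root of a binary tree of *followers*. A follower's trigger is a scheduled adoption by her parent. Within $Y_K$, a message is *upward* if it is directed toward the output of $Y_K$, and *downward* otherwise.

Given the incoming laws, call a rule *compliant* if, at histories of positive probability:

1. It has no spontaneous adoption.
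2. It follows the script, except possibly when the agent is an informed member of an initial circuit and is not a seed.
3. If the agent is a valve in the last gate of round $k$, and her input adopts in a period of weight less than $\Lambda_k/2$, she waits while the center is silent.

For each directed edge define a set of laws $\mathcal M_{i\to j}$, by induction on the number of agents on the sender's side. It is the closed convex hull of the admissible laws that $i$ can send to $j$ with a compliant rule, when her other incoming laws lie in their sets.

We now estimate all laws in these sets, uniformly in $K$. Each estimate confines a probability or a ratio of probabilities to a fixed interval, or bounds a continuous convex function from above. Such estimates pass to closed convex hulls.

### C.2 Upward messages

Let $\upsilon$ be the probability in state $H$ that a message is finite and unscheduled. For an upward message with first scheduled period $t$, call an unscheduled period *stray* if it is at most $t+1$. By admissibility, bounds on these events in state $H$ also hold in state $L$. Define
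$$\Phi_p=\sum_{t'<t}\mu_H(t')\,e^{p\,w(t')}.$$
The function $(x,y)\mapsto x^{1+p}y^{-p}$ is convex and homogeneous of degree one. So $\Phi_p$ is convex in the law, and merging outcomes cannot increase sums of this form.

For messages in the rounds it is convenient to measure
$$a=-\log\mu_H(\sigma\ne t),\qquad b=-\log\mu_L(t),\qquad c=w(t+1),\qquad r=-\log\mu_H(\sigma\text{ is not a scheduled period}).$$
For the initial sources this changes the parameters by $O(1)$. Let $p_k=20+1/k$.

**Lemma 3.** *For large $\lambda$ and small enough $\eta$, there are numbers $\varepsilon_k\le C\log\lambda/\lambda$ such that the output message of every copy of $X_k(x)$ or $Y_k$ satisfies:*

*(i) $a$, $b$ and $r$ are within a factor $1\pm\varepsilon_k$ of their targets, and $c$ is within $2\varepsilon_k\Lambda_k$ of its target;*

*(ii) $\Phi_{p_k}\le1$;*

*(iii) stray periods have probability at most $e^{-4\Lambda_k}$.*

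*Proof.* **The initial circuits.** Seeds follow the script exactly. The number of other agents in an initial circuit does not depend on $\eta$, and each is informed with probability at most $\eta$. So all upward messages of these agents converge to their ideal laws as $\eta\to0$. This gives (i) and (iii) for $k=1$, with $\varepsilon_1=O(\log\lambda/\lambda)$.

Let $\Psi_p$ be the sum defining $\Phi_p$, extended to all outcomes. An outgoing message has $\Psi_p$ at most $\mathbb E[e^{p\xi}\mid H]=1+O(\eta)$ times the product of the incoming values. There are $O(1/\eta)$ agents, so $\Psi_{42}$ stays bounded. By Cauchy-Schwarz, $\Phi_{21}\le(\upsilon\Psi_{42})^{1/2}\to0$, which gives (ii).

**Parameters in round $k$.** Assume the claim for $k$, and move upward through the round. All targets $a,b,c,r$, as well as $a+c$, lie in $[\Lambda_k/20,2\Lambda_k]$. Moreover $r\ge41\Lambda_k/40$, and $r-a\ge\Lambda_k/8$ when there is a late period. So an output whose parameters are within $\Lambda_k/100$ of the targets satisfies
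$$\mu_L(\infty)\ge1-e^{-a}-e^{-b},\qquad w(\infty)\le-r+1,\qquad \upsilon\le e^{-r}\le e^{-\Lambda_k}.\tag{7}$$
Its late period, if any, has probability between $e^{-a}/2$ and $e^{-a}$ in state $H$.

A valve's upward message is either her input's message plus one, or $\infty$. She forwards early inputs and does not forward late ones. Hence her scheduled period has the same probabilities as her input's early period, and the next period has probability zero. Her stray and unscheduled probabilities are at most her input's. In state $H$ she is silent with probability between $e^{-a}/2$ and $e^{-a}$.

For a center, an AND gate or a delay, the script determines whether the output is early, late or neither, unless an input is stray. A stray output also requires a stray input. A round uses boundedly many inputs and agents, so stray events have probability at most $Ce^{-4\Lambda_k}$ throughout. This is negligible next to the probabilities that define the parameters, which exceed $e^{-3\Lambda_k}$.

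Thus the gate formulas, with (2), hold up to additive constants. The new $a$, $b$ and $r$ are sums and minima of old ones, and these operations preserve relative errors. The new $c$ is a difference $b-a$ at an OR gate, and a sum $c+b$ at $Q$. So all errors in the round are $O(\varepsilon_k\Lambda_k)+C$, and (i) holds for $k+1$ with $\varepsilon_{k+1}=\varepsilon_k+C/\Lambda_k$. Since $\sum_k1/\Lambda_k\le3/\Lambda_1$, the $\varepsilon_k$ obey the stated bound.

**Premature adoptions.** An agent in the round can send an upward message before her first scheduled period $t$ only if some input arrived before $t-1$. Record each input by its period if it arrived before $t-1$, and otherwise as "not yet," which has nonpositive weight. Independence and merging of outcomes give
$$\Phi_p(\text{output})\le e^{ps}\Big(\prod_j\big(1+\Phi_p(\text{input }j)\big)-1\Big).\tag{8}$$
Hence $\Phi_{p_k}\le C$ throughout the round.

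The valves of the last gate forward only periods of weight at least $\Lambda_k/2$. So their messages satisfy $\Phi_p\le Ce^{-(p_k-p)\Lambda_k/2}$ for $0\le p\le p_k$. Taking $p=p_{k+1}$ and applying (8), the center has
$$\Phi_{p_{k+1}}\le C\exp\Big(-\frac{\Lambda_k}{2k(k+1)}\Big)\le1.$$
The last inequality holds for all $k$ when $\lambda$ is large, since $\Lambda_k\ge(3/2)^k\lambda$. Taking $p=0$, the center's stray probability is at most $Ce^{-10\Lambda_k}\le e^{-4\Lambda_{k+1}}$. ∎

### C.3 Downward messages

Messages from followers toward $Y_K$ equal $\infty$. For an agent in one of the rounds, an unscheduled outgoing message requires an unscheduled incoming one, so
$$\upsilon_{i\to j}\le\sum_{j'\ne j}\upsilon_{j'\to i}.$$
Let $\upsilon_1$ be the largest $\upsilon$ at the output of an initial circuit. It tends to $0$ with $\eta$. By this inequality and (7), upward messages in round $k$ have $\upsilon\le\min(e^{-\Lambda_k},C^k\upsilon_1)$.

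Now consider a downward message into the output of an initial circuit, or of a gate in some round. Every finite value of this message is unscheduled. Applying the inequality along the path to the output of $Y_K$, the message is finite with probability at most
$$C\sum_{k\ge1}\min\big(e^{-\Lambda_k},\,C^k\upsilon_1\big).\tag{9}$$
By dominated convergence, this tends to $0$ with $\eta$, uniformly in $K$. Consequently the downward messages inside the initial circuits also converge to their ideal laws.

It remains to consider the message from a center in round $k$ to his valve $j$. It is $\infty$ if his other neighbors are silent, and finite if another valve adopts on schedule. By the estimates for valves and (9),
$$w(\infty)=-(T-a_j)+O(\varepsilon_k\Lambda_k+1),\tag{10}$$
in terms of the targets.

In state $L$, his two scheduled periods have probabilities at least constant multiples of $\exp(-\min_{F\setminus j}b)$ and $\exp(-\min_{G\setminus j}b)$, respectively, when these sets are nonempty. To see this, restrict to the event that his outside neighbor is silent and no valve is stray. The weights of these periods are thus at most $\min_{F\setminus j}b+C$ and $\min_{G\setminus j}b+C$. These are the left sides of (O2) without the term $-a(F\setminus j)$.

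Finally, a follower adopts on schedule if her parent does, and sends $\infty$ to her children if her parent is silent. Since $\Lambda_{K-1}\ge\Lambda_K/2$, Lemma 3 and (7) show that the message each follower receives from her parent satisfies
$$\mu_H(\text{scheduled period})\ge1-e^{-\Lambda_K/3},\qquad\mu_L(\infty)\ge1-e^{-\Lambda_K/3}.\tag{11}$$

### C.4 Equilibrium

*Proof of Theorem 1.* We first show that if an agent's incoming laws lie in the sets $\mathcal M$ and $\delta$ is close to $1$, then every optimal rule without spontaneous adoption is compliant. By Lemma 1(a) it suffices to check the scores. Additional adoptions only raise the score, so it is enough to check triggers in the absence of unscheduled adoptions.

- In the initial circuits, the scores of seeds and of uninformed agents obey the ideal bounds of Section 4 up to errors that vanish with $\eta$. There are finitely many such bounds, and all are strict.
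- In round $k$, the target scores have the required signs with margin $\Lambda_k/40$. By C.2 and C.3, the errors, including the private signal, are at most $O(\varepsilon_k\Lambda_k)+C$. This is less than $\Lambda_k/80$ for large $\lambda$.
- In the last gate of round $k$ we have $T-a_j\ge3\Lambda_k/4$. So by (10) the score is below $-1$ in the situation of requirement 3.
- For followers, the signs follow from (11).

The outgoing laws of such a rule are admissible. The support condition follows from no spontaneous adoption, and monotonicity from Lemma 1(c). The likelihood ratio bound follows from conditional independence. The bound on $\mu_\theta(\infty)$ holds because an uninformed agent who sees no adoption never adopts. Hence the outgoing laws lie in the sets $\mathcal M$.

These sets are compact and convex. They are also nonempty. Indeed, let everyone adopt exactly when triggered. Inductively, the estimates above show that (O1) holds for the resulting messages and that hubs are close to their ideal laws. So by Section 4 all scheduled periods have positive weight, and these laws are admissible.

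There are finitely many pure rules without spontaneous adoption that adopt by period $n$ or never, and by Lemma 1(b) they include an optimal rule. To each collection of laws in $\prod\mathcal M_{i\to j}$, assign all collections of outgoing laws that result when each agent mixes over the optimal ones among them. Payoffs and outgoing laws are continuous in the incoming laws and linear in the mixture. So this correspondence has a closed graph and nonempty convex values, and we have shown that it maps the product into itself.

By Kakutani's theorem it has a fixed point. Let the agents use the corresponding rules. By induction on edges, the actual messages have the fixed laws. Every agent is therefore best responding, and we have an equilibrium.

It remains to count agents. Degrees are bounded by some $\Delta=O(1/\eta)$. A circuit produced in round $k$ uses at most $101$ circuits from the previous round and fewer than $150$ new agents. So $Y_K$ has at most $300^KN_0$ agents, where $N_0$ bounds the size of the initial circuits.

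Given a large $n$, take $K=\lfloor\log n/(3\log300)\rfloor$. Then $Y_K$ has at most $\sqrt n$ agents, and we let the rest be followers. Since $\log(3/2)/(3\log300)>1/50$, we have $e^{-\Lambda_K/3}\le\frac12e^{-n^{1/50}}$ for large $n$. By (11), every follower has
$$p_i\ge1-e^{-\Lambda_K/3}\qquad\text{and}\qquad u_i\ge\tfrac12\delta^n-e^{-\Lambda_K/3}.$$
Taking $\delta_n$ close enough to $1$ completes the proof. ∎
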